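# Sharp triangle inequalities and typical distances for conditional automatic complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kjos-Hanssen (2023) used conditional nondeterministic automatic complexity to define analogues $J$ and $J_{\max}$ of the Jaccard distance and the Normalized Information Distance. He stated that both are metrics on the binary words of length $n$ that start with 0. We place $J$ in a family indexed by symmetric monotone norms and determine which members are metrics for all $n$. We show that $J_{\max}$ is not a metric for any $n\ge132$, and we find the sharp inequality that it does satisfy. In particular, $J_{\max}^p$ is a metric for all $n$ exactly when $0<p\le\log_32$. Finally, for two independent uniformly random binary words, the conditional complexity is $n^{1/2+o(1)}$ with high probability, and both distances tend to $1/2$ in probability.

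## 1 Introduction

This article sharpens, and in one case corrects, the metric theorems for conditional automatic complexity. It also determines the typical size of the distances involved.

Automatic complexity is due to Shallit and Wang (2001) [13], and its nondeterministic version $A_N$ to Hyde and Kjos-Hanssen (2015) [7]. Kjos-Hanssen (2023) [10] added a conditional version, in order to obtain computable counterparts of the similarity metric of Li, Chen, Li, Ma, and Vitányi (2004) [11]. We write $A=A_N$ and $\log=\log_2$ throughout.

**Definition 1 ([10]).** Let $x,y$ be words of length $n$. Consider NFAs whose edges are labeled by pairs (input letter, output letter). Such an NFA is a *witness* for $x$ given $y$ if exactly one accepting walk has input $y$, and that walk has output $x$. The least number of states of a witness is $A(x\mid y)$. The unconditional complexity is $A(x)=A(x\mid0^n)$.

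**Definition 2 ([10]).** Let $x\#y$ be the word of pairs $(x_t,y_t)$, and let
$$I(x,y)=\log\frac{A(x)A(y)}{A(x\#y)}.$$
With the convention $0/0=0$, put
$$J(x,y)=\frac{\log(A(x\mid y)A(y\mid x))}{\log(A(x\mid y)A(y\mid x))+I(x,y)},\qquad
J_{\max}(x,y)=\frac{\log\max\{A(x\mid y),A(y\mid x)\}}{\log\max\{A(x),A(y)\}}.$$

The main theorems of [10], Theorems 10 and 21 there, state that $J$ and $J_{\max}$ are metrics on $B_n=0\{0,1\}^{n-1}$.

Our Theorem 1 extends the first statement to a necessary and sufficient condition on a family of distances. The second statement is false (Theorem 2). Theorem 3 replaces it by an inequality that describes exactly the limits of triples of distances.

Almost all binary words have $A(x)=(1/2+o(1))n$, by Kjos-Hanssen (2021) [8]. For $A(x\mid y)$, the computations in [10] for $n\le20$ place the mode near $n/4$. We know of no earlier sublinear bound for random pairs. Theorem 4 gives $A(x\mid y)\le n^{1/2+o(1)}$ for *every* $x$, provided that $y$ splits into distinct blocks of a common length $n^{o(1)}$. Together with a lower bound, this shows that both distances concentrate at $1/2$ on $B_n$ (Theorem 7).

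## 2 Conditional complexity

We use the following facts from [10, Theorems 2, 3, 5 and the proof of Theorem 10]. They hold for words of equal length over any alphabets:
$$A(x\mid z)\le A(x\mid y)A(y\mid z),\qquad A(x\mid y)\le A(x)\le A(x\mid y)A(y),\tag{1}$$
$$\max\{A(x),A(y)\}\le A(x\#y)\le A(x)A(y),\qquad A(x\#y)\le A(x\#z)A(y\mid z).\tag{2}$$
For $x,y\in B_n$, we have $A(x\mid y)=A(y\mid x)=1$ iff $x=y$ [10, Theorem 7].

In a witness, each segment of the accepting walk with input $y$ is the only walk with that segment's input and end states. Hence $A(x\mid y)$ does not increase when $x$ and $y$ are restricted to the same interval of positions. A path leading into a cycle shows that
$$A(x)\le|u|+|v|\quad\text{if $x$ is a prefix of }uvvv\cdots\text{ and $v$ is nonempty}.\tag{3}$$

The next two lemmas use the loop exchange method of [13, 7].

**Lemma 1.** Suppose that $y$ has a factor $w^k$, and that the $k$ factors of $x$ aligned with these copies of $w$ are distinct. Then $A(x\mid y)>k/2$.

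*Proof.* In a witness with at most $k/2$ states, some state occurs at three of the $k+1$ boundaries of the copies. Interchange the two closed walks between these three visits. The input stays the same and the output changes, a contradiction. ∎

**Lemma 2.** Suppose that $y$ begins with $k^2+k$ blocks of equal length, and that the $k$th of these differs from all the later ones. Then $A(y)>k$.

*Proof.* Take a witness with at most $k$ states, and number the block boundaries from 0. A state repeats among boundaries $0,\dots,k$. This gives a closed walk $C$ spanning $c$ blocks, $1\le c\le k$, which starts before the $k$th block is read. A state also repeats among boundaries $k,k+c,\dots,k+kc$. This gives a closed walk spanning $hc$ blocks, $1\le h\le k$.

Delete the second closed walk and insert $h$ extra copies of $C$ at the start of $C$. The new walk is accepting and has the same length, so its output is $y$. But it outputs the old $k$th block in place $k+hc$, a contradiction. ∎

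We now build the words that will show our inequalities to be sharp. Relatively prime periods were used in [10, Theorem 16] to obtain $J=1$. We add a single marked position, which raises the complexity of one word while barely affecting the conditional complexities.

**Definition 3.** A triple $(\alpha,\beta,\gamma)$ is *admissible* if $0\le\alpha\le\beta\le\gamma\le1$ and $\gamma\le\alpha+\beta+\alpha\gamma$. For such a triple put $\delta=\min\{\gamma,\alpha+\beta\}$ and $\theta=\delta/\gamma$, with $\theta=1$ if $\gamma=0$.

Admissibility gives $\theta>0$, $\beta\le\delta\le\theta\le1$, and $\theta+\alpha\ge1$.

**Proposition 1.** Fix an admissible triple and let $Q=\lfloor n^{1/4}\rfloor$. For all large $n$ there are $x,y,z\in B_n$ such that $A(x)\approx A(z)\approx Q^\theta$, $A(y)\approx Q$, and
$$\begin{aligned}
A(x\mid y)&\approx A(y\mid x)\approx Q^\alpha,& A(x\#y)&\approx Q^{\theta+\alpha},\\
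A(y\mid z)&\approx A(z\mid y)\approx Q^\beta,& A(y\#z)&\approx Q^{\theta+\beta},\\
A(x\mid z)&\approx A(z\mid x)\approx Q^\delta,& A(x\#z)&\approx Q^{\theta+\delta}.
\end{aligned}$$
Here $\approx$ means equality up to a factor $O(\log n)$.

*Proof.* Give the indices $1,\dots,6$ the nonnegative weights
$$(\mu_1,\dots,\mu_6)=(\alpha,\ \delta-\alpha,\ \theta-\delta,\ \alpha+\beta-\delta,\ \delta-\beta,\ \beta).$$
Their total is at most 3. The sets $X=\{1,2,3\}$, $Y=\{2,3,4,5\}$ and $Z=\{3,5,6\}$ each have weight $\theta$. Both $X\setminus Y$ and $Y\setminus X$ have weight $\alpha$. The corresponding weight is $\beta$ for $Y,Z$ and $\delta$ for $X,Z$.

By Bertrand's postulate there are distinct primes $m_i$ with $Q^{\mu_i}\le m_i=O(Q^{\mu_i})$. Write $m_S=\prod_{i\in S}m_i$.

A *cell* consists of six binary fields of width $\lceil\log\max_im_i\rceil$, followed by a marker bit. For $S\subseteq\{1,\dots,6\}$, form $w_S$ by concatenating cells numbered $t=0,1,\dots$ and truncating to length $n$. Field $i$ of cell $t$ holds $t\bmod m_i$ if $i\in S$, and zero otherwise. All marker bits are 0.

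Let $x=w_X$ and $z=w_Z$. Obtain $y$ from $w_Y$ by setting the marker bit of cell $Q-1$ to 1. These words start with 0 and have $\Omega(Q^4/\log Q)$ complete cells, which is enough for each use of the lemmas below.

*Lower bounds.* Consider the word belonging to $S$, given the word belonging to $T$. Starting at cell $Q$, take $m_{S\setminus T}$ consecutive groups of $m_T$ cells. In the given word these groups are identical. In the other word their first cells are distinct, by the Chinese remainder theorem. Lemma 1 gives the lower bound $m_{S\setminus T}/2$.

With the condition $0^n$, the same argument gives $m_S/2$ for a single word and $m_{S\cup T}/2$ for a word of pairs. Lemma 2 gives $A(y)>Q$.

*Upper bounds.* The unconditional bounds follow from (3), since $\theta\le1\le\theta+\alpha\le\theta+\beta$.

To produce $w_S$ from the word belonging to $T$, use a deterministic automaton with all states final. It stores the position within the cell and $t\bmod m_{S\setminus T}$. It copies the fields in $S\cap T$, writes those in $S\setminus T$ from its counter, and writes zeros elsewhere. This takes $O(m_{S\setminus T}\log n)$ states.

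To produce $y$ from $x$, the automaton must also write the marker. With one more bit it compares the input fields of each cell with those of cell $Q-1$. Together with its counter, this detects whether $t\equiv Q-1\pmod{m_{X\cup Y}}$. Since $m_{X\cup Y}\ge Q^{\theta+\alpha}\ge Q$, the first such $t$ is $Q-1$. Another bit records that the marker has been written. The same method produces $y$ from $z$. ∎

## 3 Jaccard distance metrics

Call a norm on $\mathbb R^2$ *symmetric monotone* if $\|(a,b)\|=\|(b,a)\|$ and it is nondecreasing in each coordinate on $[0,\infty)^2$. For such a norm put
$$\Delta(x,y)=\|(\log A(x\mid y),\log A(y\mid x))\|,\qquad J_{\|\cdot\|}=\frac{\Delta}{\Delta+I}.$$
By (1), $\Delta$ is a metric on $B_n$. The $\ell^1$ norm gives $J$.

**Lemma 3 ([9, Lemma 5]).** Suppose that $\Delta$ is a metric, that $a\ge0$ is symmetric, and that $a(x,z)\le a(x,y)+\Delta(y,z)$ for all $x,y,z$. Then $\Delta/(\Delta+a)$ is a metric.

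**Theorem 1.** For a symmetric monotone norm, $J_{\|\cdot\|}$ is a metric on $B_n$ for all $n$ iff $\|(1,1)\|\ge2$. In that case $J_{\|\cdot\|}\ge J$ pointwise. Otherwise the triangle inequality fails for all large $n$.

*Proof.* Let $\nu=\|(1,1)\|$. Suppose first that $\nu\ge2$. Symmetry and convexity give $\|(a,b)\|\ge\nu(a+b)/2\ge a+b$ for $a,b\ge0$. Hence $J_{\|\cdot\|}\ge J$. As in [10], inequalities (1) and (2) give
$$I(x,z)-I(x,y)=\log\frac{A(z)}{A(y)}+\log\frac{A(x\#y)}{A(x\#z)}\le\log A(z\mid y)+\log A(y\mid z).$$
The right side is at most $\Delta(y,z)$, so Lemma 3 applies.

For the converse, apply Proposition 1 to $(1/3,1/3,1)$, where $\delta=\theta=2/3$. After division by $\log Q$, the pair $(\Delta,I)$ tends to $(\nu/3,2/3)$ on $(x,y)$ and on $(y,z)$. It tends to $(2\nu/3,0)$ on $(x,z)$. The three distances therefore tend to
$$\frac{\nu}{\nu+2},\qquad\frac{\nu}{\nu+2},\qquad1.$$
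If $\nu<2$, the first two sum to less than 1. ∎

Thus $J$ is the least member of the family that is a metric for all $n$. For finite sets, with set differences and intersections in place of our logarithms, every $\ell^p$ norm with $1\le p\le\infty$ gives a metric [9, Theorem 27]. For automatic complexity only $p=1$ does so for all $n$.

## 4 The Normalized Information Distance analogue

**Theorem 2.** For every $n\ge132$, $J_{\max}$ violates the triangle inequality on $B_n$.

*Proof.* Let
$$\begin{aligned}
x&=0\ 1100\ 1100\ 10\ 0^{n-11},\\
y&=0\ 1010\ 1010\ 11\ 0^{n-11},\\
z&=0\ 1111\ 1111\ 10\ 0^{n-11}.
\end{aligned}$$
By (3), $A(x),A(z)\le11$. Lemma 2, with $k=11$ and blocks of length 1, gives $A(y)\ge12$.

We have $y_t=x_t+x_{t-1}\bmod2$, where $x_{-1}=0$. An automaton that remembers $x_{t-1}$ converts either word into the other, so $A(x\mid y),A(y\mid x)\le2$.

Next take a deterministic automaton with two states, both final. In the start state it copies the input letter, and moves to the other state iff that letter is 1. In the other state it complements the letter and returns. It converts $y$ into $z$ and $z$ into $y$, so $A(y\mid z),A(z\mid y)\le2$.

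The factor $1^9$ of $z$ is aligned with the cube-free factor $w=110011001$ of $x$. A word $w$ with no $k$th power satisfies $A(w)\ge(|w|+1)/k$ [10, Theorem 15]. Hence $A(x\mid z)\ge A(w)\ge4$. Altogether,
$$J_{\max}(x,y)+J_{\max}(y,z)\le\frac{\log4}{\log12}<\frac{\log4}{\log11}\le J_{\max}(x,z).\qquad∎$$

**Remark 1.** The proof of [10, Theorem 21] checks the hypothesis of Lemma 3 with $\log\max\{A(y),A(z)\}$ where $\log\max\{A(y\mid z),A(z\mid y)\}$ is required. The proof for Kolmogorov complexity in [11] relies on symmetry of information, which fails for $A$. Its division into cases is still useful, and we follow it below.

**Theorem 3.** For all words $x,y,z$ of equal length, over any alphabets,
$$J_{\max}(x,z)\le J_{\max}(x,y)+J_{\max}(y,z)+J_{\max}(x,z)\min\{J_{\max}(x,y),J_{\max}(y,z)\}.\tag{4}$$
Conversely, every admissible triple is the limit, as $n\to\infty$, of the distances among three words of $B_n$. Thus the admissible triples are exactly the limits of sorted triples of distances.

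*Proof.* Write $c_x=\log A(x)$, and let $\Delta$ be defined by the $\ell^\infty$ norm. By (1), $\Delta$ satisfies the triangle inequality, and
$$|c_x-c_y|\le\Delta(x,y)\le\max\{c_x,c_y\}.\tag{5}$$
In particular $J_{\max}\le1$. Let $\alpha,\beta,\gamma$ be the values of $J_{\max}$ on $(x,y)$, $(y,z)$, $(x,z)$. By symmetry we may assume $\alpha\le\beta$. Let $M=\max\{c_x,c_z\}$. If $M=0$ then $\gamma=0$, so assume $M>0$.

*Case 1: $c_y\le M$.* Then $\gamma M\le\Delta(x,y)+\Delta(y,z)\le(\alpha+\beta)M$.

*Case 2: $c_y>M$.* Then $\Delta(x,y)=\alpha c_y$ and $\Delta(y,z)=\beta c_y$. By (5), $M\ge c_x\ge(1-\alpha)c_y$. Hence
$$\gamma(1-\alpha)c_y\le\gamma M=\Delta(x,z)\le(\alpha+\beta)c_y.$$

In both cases (4) follows. For the converse, the distances among the words of Proposition 1 tend to $\alpha$, $\beta$ and $\delta/\theta=\gamma$. ∎

**Corollary 1.** Let $K,p>0$ and $s\ge0$.

1. The inequality $J_{\max}(x,z)\le K(J_{\max}(x,y)+J_{\max}(y,z))$ holds on every $B_n$ iff $K\ge3/2$.
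2. $J_{\max}^p$ is a metric on every $B_n$ iff $p\le\log_32$.
3. $J_{\max}/(1+sJ_{\max})$ is a metric on every $B_n$ iff $s\ge1$.

*Proof.* The admissible triple $(1/3,1/3,1)$ shows that each condition is necessary.

In the notation of the last proof, (4) gives $\gamma\le2\alpha+\beta\le\frac32(\alpha+\beta)$. This proves item 1.

For item 2 it suffices to show that $(2\alpha+\beta)^p\le\alpha^p+\beta^p$ when $0\le\alpha\le\beta$. By homogeneity assume $2\alpha+\beta=1$, so that $\alpha\in[0,1/3]$. The function $\alpha^p+(1-2\alpha)^p$ is concave, with endpoint values $1$ and $2\cdot3^{-p}\ge1$. It is therefore at least 1.

For item 3 apply Lemma 3 with $a(x,y)=\max\{c_x,c_y\}/s$, and divide the resulting metric by $s$. The hypothesis of the lemma follows from (5) and $s\ge1$. ∎

## 5 Bearing on random words

**Definition 4.** A word of length $n$ is *$\ell$-distinct* if its first $\lfloor n/\ell\rfloor$ consecutive nonoverlapping blocks of length $\ell$ are distinct.

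**Theorem 4.** Let $n\ge4$ and $1\le\ell\le n$. If $y$ is an $\ell$-distinct word of length $n$, then every word $x$ of length $n$ satisfies
$$\log A(x\mid y)\le\tfrac12\log n+O\big((\log n)^{2/3}(\log(\ell\log n))^{1/3}\big).$$
The implied constant is absolute, and the alphabets are arbitrary.

We shall build a walk that uses $n$ different edges, so that it can carry any output. Its states record the positions of several tokens, each moving along a line in a lattice. A token's destination is a hash value of a block of $y$, and is checked when that block has been read. An edge reveals both the positions and the velocities, about twice as much information as a state, and this is enough to identify the time.

The convexity argument that keeps a token on its line goes back to Behrend (1946) [2]. Hesse (2003) [6] and Coppersmith and Elkin (2006) [5] used such arguments to build graphs with many unique paths. Here we need a single long walk that stays unique although it revisits its states. For this we stagger the journeys of the tokens and tie their destinations to the input.

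For the next two lemmas, let $y=y_0\cdots y_{n-1}$ be an $\ell$-distinct word over $\Sigma$ with $n=N\ell$. Fix positive integers $d,m$ with
$$K:=m^{d^2}\ge11d^2\sqrt N,\tag{6}$$
and put $H=d\ell$ and $G=\{0,\dots,m-1\}^d$. A table $c:\{0,\dots,H-1\}\times\Sigma\to G$ assigns to each block the value
$$e_j=\sum_{t=j\ell}^{(j+1)\ell-1}c(t\bmod H,\,y_t)\in G\qquad(0\le j<N).$$
Sums of table entries are always reduced coordinatewise modulo $m$. This is the familiar tabulation hashing; see Carter and Wegman (1979) [4].

**Lemma 4.** There are a table $c$ and vectors $a_0,\dots,a_{N-1}\in G$ such that the *keys*
$$\kappa_j=(j\bmod d;\ e_j,\dots,e_{j+d-1};\ a_j,\dots,a_{j+d-1}),\qquad0\le j\le N-d,$$
are distinct.

*Proof.* Choose the table entries independently and uniformly, and write $E_j=(e_j,\dots,e_{j+d-1})$.

Let $j\ne j'$ be congruent modulo $d$. The pairs $(e_{j+i},e_{j'+i})$, $0\le i<d$, depend on disjoint sets of entries. Within a pair the two blocks differ, so each sum contains an entry absent from the other. Hence $E_j$ and $E_{j'}$ are independent and uniform in $G^d$, a set of size $K$.

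Sort the indices $j$ into classes according to the value of $(j\bmod d,E_j)$. Each class has expected size at most $N/K$. By pairwise independence, the variances of all the class sizes sum to at most $N$. So for some table the squared deviations sum to at most $N$. Fix that table. Every class then has size at most $N/K+\sqrt N\le2\sqrt N$.

Now choose the $a_i$ independently and uniformly. For distinct $j,j'$ in one class, consider the event
$$(a_j,\dots,a_{j+d-1})=(a_{j'},\dots,a_{j'+d-1}).$$
It has probability $1/K$, since $|j-j'|\ge d$. Each variable occurs in at most $2d\sqrt N$ of these events. Thus each event shares a variable with at most $4d^2\sqrt N$ events, itself included.

The Lovász local lemma [1, Corollary 5.1.2] says that events of probability at most $p$, each mutually independent of all but at most $k$ others, can all be avoided if $\mathrm ep(k+1)\le1$. It applies by (6), since $4\mathrm e<11$. ∎

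**Lemma 5.** For every word $x$ of length $n$,
$$A(x\mid y)\le H(H+1)\,m^d\,\big((Hm)^d\,dm^2\big)^d.\tag{7}$$

*Proof.* Take $c$ and the $a_i$ from Lemma 4, and put $a_i=e_i=0$ for $i\ge N$. Computing in $\mathbb Z^d$ with the Euclidean norm, define the velocity, squared speed and position of token $i$ by
$$v_i=e_i-a_i,\qquad r_i=|v_i|^2,\qquad p_i(t)=He_i-((i+1)\ell-t)v_i.$$

*The automaton.* For $0\le t\le n$ and $j=\lfloor t/\ell\rfloor$, let $h_t=\sum_{u=j\ell}^{t-1}c(u\bmod H,y_u)\in G$, and let
$$s_t=\Big(t\bmod H,\ \ h_t,\ \ \max\{0,t-(n-H)\},\ \ \big(p_i(t),r_i\big)_{i=j}^{j+d-1}\Big).$$
We call the first two components the *clock* and the *hash*. The last component is an ordered list of $d$ pairs; the indices $i$ are not stored.

The states are the distinct tuples $s_t$. The start state is $s_0$, and the only final state is $s_n$. For each $t<n$ there is an edge from $s_t$ to $s_{t+1}$ labeled $(y_t,x_t)$, which we call edge $t$. There are no other edges.

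Each stored position is a lattice point on the segment from $Ha_i$ to $He_i$, so it has at most $(Hm)^d$ possible values. Each $r_i$ has at most $dm^2$ possible values. The number of states is therefore bounded as in (7).

*Local rules.* Every edge obeys the following rules, which involve only its end states and its input letter $\sigma$. Let $\tau$ and $h$ be the clock and hash of its source, and put $h^+=h+c(\tau,\sigma)\in G$. The clock advances by 1 modulo $H$. In addition:

- If $\tau\not\equiv-1\pmod\ell$, the hash becomes $h^+$. Each pair $(p,r)$ becomes a pair $(p',r)$ with $|p'-p|^2=r$.
- If $\tau\equiv-1\pmod\ell$, the hash becomes 0. The first pair $(p,r)$ satisfies $|p'-p|^2=r$ for $p'=Hh^+$, and is removed. Each other pair changes as in the first rule and moves one place toward the front. A new pair is appended.

In either case the edge determines $d$ *displacements* $p'-p$. For edge $t$ they are $v_j,\dots,v_{j+d-1}$.

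*Uniqueness.* Let $W$ be any walk from $s_0$ with input $y$. By the rules, its clock and hash agree with those of $s_t$ at every time $t$. Suppose that $W$ begins with edges $0,\dots,t-1$, where $t<n$. Its next edge is edge $t'$ for some $t'$ with $s_{t'}=s_t$. We show that $t'=t$.

If $t>n-H$, this follows from the third component of the state. Otherwise $t,t'\le n-H$, so both $j=\lfloor t/\ell\rfloor$ and $j'=\lfloor t'/\ell\rfloor$ are at most $N-d$.

For $j\le i<j+d$, follow the pair $(p_i(t),r_i)$ along the rest of $W$. It is removed on the step ending at time $(i+1)\ell\le n$. Since the hash of $W$ is correct, its last position is $He_i$. So it undergoes $k=(i+1)\ell-t$ displacements $w_1,\dots,w_k$, each of squared length $r_i$, whose sum is $He_i-p_i(t)=kv_i$. Consequently
$$\sum_{u=1}^k|w_u-v_i|^2=2kr_i-2\langle kv_i,v_i\rangle=0.$$
In particular $w_1=v_i$.

Edges $t$ and $t'$ thus have the same source and the same displacements. These data determine the key. Indeed,
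$$He_i=p_i(t)+((i+1)\ell-t)v_i,\qquad a_i=e_i-v_i,$$
and $(i+1)\ell-t$ depends only on the clock and on the place of the pair in the list. The clock also determines $j\bmod d$. Hence $\kappa_{j'}=\kappa_j$, and Lemma 4 gives $j'=j$. Since the clocks agree, $t'=t$.

By induction $W$ consists of edges $0,\dots,n-1$. This walk is accepting and has output $x$. ∎

*Proof of Theorem 4.* Put $L=\log n$ and $\lambda=\log(\ell L)$, so that $1\le\lambda\le2L$. Take
$$d=\lceil(L/\lambda)^{1/3}\rceil,\qquad m=\big\lceil(11d^2\sqrt n)^{1/d^2}\big\rceil.$$
Apply Lemma 5 to the first $\ell\lfloor n/\ell\rfloor$ letters. Any remaining letters are handled by appending a path with fewer than $\ell$ new states, whose end becomes the only final state.

We have $d^2\log m\le L/2+O(d^2)$ and $\log H\le\lambda$. Therefore
$$\log A(x\mid y)\le(d^2+3d)\log m+O(d^2\lambda)\le L/2+O(L/d+d^2\lambda).$$
Both error terms are $O(L^{2/3}\lambda^{1/3})$. ∎

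Counting automata shows that the exponent $1/2$ is optimal. The following result lets us show that even $O(\sqrt n)$ states rarely suffice. Bodwin (2017) [3] made a related use of it for unions of shortest paths.

**Theorem 5 (Ruzsa and Szemerédi [12]).** A graph on $v$ vertices in which every edge lies in exactly one triangle has $o(v^2)$ edges.

**Theorem 6.** Fix $C\ge1$. Uniformly in $y\in\{0,1\}^n$, at most $2^{o(n)}$ words $x\in\{0,1\}^n$ satisfy $A(x\mid y)\le C\sqrt n$.

*Proof.* Fix $0<\varepsilon<1$. Take a witness on $q=\lfloor C\sqrt n\rfloor$ states whose accepting walk with input $y$ visits $s_0,\dots,s_n$. Delete the edges not used by this walk, and make $s_n$ the only final state. We claim that at most $\varepsilon n$ edges remain, once $n$ is large in terms of $C$ and $\varepsilon$.

Suppose not. List the times at which an edge is used for the first time, and group them into disjoint consecutive pairs $t<t'$. The differences $t'-t$ sum to at most $n$, so at least $\varepsilon n/4-1$ pairs have $t'-t\le4/\varepsilon$. Among these, $\Omega_\varepsilon(n)$ pairs have the same input word $y_t\cdots y_{t'}=\sigma u$, where $\sigma$ is a letter.

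For each of the latter pairs, draw a triangle with vertices $s_t,s_{t+1},s_{t'+1}$ in three disjoint copies of the state set. Its sides correspond to segments of the accepting walk with inputs $\sigma$, $u$ and $\sigma u$. Each segment is determined by its input and end states. Its first edge is first used at time $t$, or its last edge is first used at time $t'$, according to the type of side. So each side determines the pair $(t,t')$, and the drawn triangles are edge-disjoint.

Now let $(f,g,h)$ be any triangle in the resulting tripartite graph. The sides $fg$ and $gh$ give a walk from $f$ to $h$ with input $\sigma u$ and second state $g$. The side $fh$ belongs to a drawn triangle, whose segment is the only walk from $f$ to $h$ with that input. Hence $(f,g,h)$ is that drawn triangle.

We have obtained a graph with $3q$ vertices and $\Omega_\varepsilon(n)$ edges, each lying in exactly one triangle. This contradicts Theorem 5 and proves the claim.

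The automaton and $y$ determine $x$. There are $4q^2$ possible labeled edges, so the number of words $x$ is at most
$$q^2\sum_{i\le\varepsilon n}\binom{4q^2}{i}\le q^2(4\mathrm eC^2/\varepsilon)^{\varepsilon n}.$$
Since $\varepsilon\log(4\mathrm eC^2/\varepsilon)\to0$ as $\varepsilon\to0$, the theorem follows. ∎

**Theorem 7.** Let $\varepsilon_n=(\log\log n/\log n)^{1/3}$. As $n\to\infty$, the following hold.

1. Some subset of $B_n$ containing at least a fraction $1-1/n$ of its words has diameter at most $1/2+O(\varepsilon_n)$ under both $J$ and $J_{\max}$.
2. At most $2^{n+o(n)}$ of the $4^{n-1}$ pairs in $B_n^2$ have $J\le1/2$ or $J_{\max}\le1/2$.
3. For independent uniform $x,y\in B_n$, with probability $1-O(1/n)$,
$$\sqrt n<A(x\mid y)\le n^{1/2+O(\varepsilon_n)}\quad\text{and}\quad J(x,y),\,J_{\max}(x,y)\in\big(\tfrac12,\ \tfrac12+O(\varepsilon_n)\big].$$

*Proof.* Let $\ell=\lceil3\log n\rceil$. Two given blocks of a random word coincide with probability $2^{-\ell}$. Hence at least a fraction $1-1/n$ of $B_n$ is $\ell$-distinct.

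Let $x,y$ be $\ell$-distinct. By Lemma 1 and (3), each of $A(x)$, $A(y)$ and $A(x\#y)$ lies between $\lfloor n/\ell\rfloor/2$ and $n$. So their logarithms, and also $I(x,y)$, equal $\log n+O(\log\log n)$. By Theorem 4, both $\log A(x\mid y)$ and $\log A(y\mid x)$ are at most $(1/2+O(\varepsilon_n))\log n$. Substituting in Definition 2 gives item 1.

For arbitrary $x,y\in B_n$ we have $A(x),A(y)\le n$, and $I(x,y)\le\log n$ by (2). Either inequality in item 2 therefore implies $\min\{A(x\mid y),A(y\mid x)\}\le\sqrt n$. Theorem 6 now gives item 2.

Item 3 follows from items 1 and 2 together with Theorems 4 and 6. ∎

**Conclusion and future work.** The distance $J$ lies exactly on the boundary of a family of metrics. The distance $J_{\max}$ satisfies (4) in place of the triangle inequality, and both $J_{\max}^{\log_32}$ and $J_{\max}/(1+J_{\max})$ are metrics. Independent random words are at distance $1/2+o(1)$ under $J$ and $J_{\max}$, whereas their Normalized Information Distance tends to 1. For such words, $A(x\mid y)/\sqrt n$ tends to infinity in probability but is at most $n^{O(\varepsilon_n)}$ with high probability. We leave its precise growth rate open.

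## References

1. Alon, N., Spencer, J.H.: The Probabilistic Method, 4th edn. Wiley (2016)
2. Behrend, F.A.: On sets of integers which contain no three terms in arithmetical progression. Proc. Natl. Acad. Sci. USA 32, 331–332 (1946)
3. Bodwin, G.: Linear size distance preservers. In: Proc. SODA 2017, pp. 600–615 (2017)
4. Carter, J.L., Wegman, M.N.: Universal classes of hash functions. J. Comput. System Sci. 18(2), 143–154 (1979)
5. Coppersmith, D., Elkin, M.: Sparse sourcewise and pairwise distance preservers. SIAM J. Discrete Math. 20(2), 463–501 (2006)
6. Hesse, W.: Directed graphs requiring large numbers of shortcuts. In: Proc. SODA 2003, pp. 665–669 (2003)
7. Hyde, K.K., Kjos-Hanssen, B.: Nondeterministic automatic complexity of overlap-free and almost square-free words. Electron. J. Combin. 22(3), Paper 3.22 (2015)
8. Kjos-Hanssen, B.: An incompressibility theorem for automatic complexity. Forum Math. Sigma 9, e62 (2021)
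9. Kjos-Hanssen, B.: Interpolating between the Jaccard distance and an analogue of the normalized information distance. J. Logic Comput. 32(8), 1611–1623 (2022). Numbering as in arXiv:2111.02498
10. Kjos-Hanssen, B.: Conditional automatic complexity and its metrics. arXiv:2308.16292 (2023)
11. Li, M., Chen, X., Li, X., Ma, B., Vitányi, P.M.B.: The similarity metric. IEEE Trans. Inform. Theory 50(12), 3250–3264 (2004)
12. Ruzsa, I.Z., Szemerédi, E.: Triple systems with no six points carrying three triangles. In: Combinatorics (Keszthely, 1976), Colloq. Math. Soc. János Bolyai 18, pp. 939–945 (1978)
13. Shallit, J., Wang, M.W.: Automatic complexity of strings. J. Autom. Lang. Comb. 6(4), 537–554 (2001)
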